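# When Is One Proxy Enough? Complete Identification of Super Policies in Confounded Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A super-policy uses the recommendation of a better informed agent as an input, so its value must be recovered from confounded offline data. Known results do this with negative controls, under conditions that are only sufficient. We give a complete criterion for the setting in which each hidden state is recorded once, through an unknown noisy measurement. The causal diagram is arbitrary. It may contain any number of interacting finite hidden states, as well as unrestricted confounders that have no proxy. The measurement errors are nondifferential and stable across the strata of a baseline covariate, while all other mechanisms vary freely.

We prove a dichotomy. If confounding a hidden state with its children would destroy an equality constraint of the diagram, then in almost every model the state is as good as observed. Otherwise it behaves as if it were confounded with its children. This yields a polynomial-time identification algorithm that is sound and complete for super-policies and for ordinary causal effects. As one consequence, all history-dependent super-policies are identified in a confounded POMDP with arbitrary persistent provider and patient effects. We also give a root-$n$ regret bound.

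## 1 Introduction

People who make decisions often know things that are never recorded. Their past actions are therefore confounded, which is the main obstacle to offline reinforcement learning. Wang, Shi and Qi (2022) showed that the same fact can be turned to advantage in sequential problems. A *super-policy*, which sees the agent's recommendation before acting, can do at least as well as both the agent and the best standard policy.

The difficulty is identification. The data never show a recommendation being overruled, so assumptions are needed to learn what would happen if it were. Without proxies, the ID algorithm says exactly which causal diagrams allow such an extrapolation. With proxies, the general theory offers only sufficient conditions, and an analyst whose diagram fails them cannot tell whether the problem is impossible. In this paper we give an exact answer for arbitrary diagrams in which each hidden state has a single proxy.

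### 1.1 Motivating Examples

**One noisy record per stage.** A clinician assesses a patient's condition every day, and the database stores an error-prone severity score. The error rates are unknown but similar across hospitals. Treatment habits and outcomes differ from hospital to hospital, so the hospital is neither an instrument nor a negative control. Can the score alone identify the value of overruling the clinician?

**Confounders that have no proxy.** The clinician also has a personal style that affects every recommendation. The patient has a frailty that affects every state and reward. Neither is measured, and neither need take few values. Identification must then combine the proxies with graphical reasoning about unrestricted confounders.

**Summary.** Realistic problems mix proxied and unproxied hidden variables. We want a rule that reads the diagram and decides whether policy values are identified.

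### 1.2 Contribution: A Complete Identification Theory

First, we determine exactly which measurement mechanisms are identified (Theorem 3.1). The answer depends only on the diagram. It is the same when all recorded variables other than the proxies are binary and the hidden states take many values.

Second, we determine which policy values are identified (Theorem 3.2). One confounds each unrecoverable hidden state with its children, and then applies the classical criterion as if all hidden states were observed. The test takes polynomial time.

Finally, we apply the criterion to bandit and sequential designs, and give a learning algorithm with a regret guarantee. All proofs are in the Supplementary Material.

### 1.3 Related Work

Complete identification theory without proxies is due to Tian and Pearl (2002), Shpitser and Pearl (2006) and Huang and Valtorta (2006). Queries that involve the natural value of an action were studied by Shpitser and Pearl (2009) and Richardson and Robins (2013). Our obstructions are a form of the hedges used in that literature.

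Identification from two proxies goes back to Kuroki and Pearl (2014) and Miao et al. (2018). It was extended to confounded POMDPs by Tennenholtz et al. (2020), Shi et al. (2022) and Bennett and Kallus (2024). The closest work to ours is the proximal ID algorithm of Shpitser et al. (2023), which gives sufficient conditions in general diagrams. Guo, Wen and Shpitser (2026) and Guo, Ghassami, Shpitser and Ogburn (2026) give further sufficient conditions. Models with one finite hidden variable are analyzed by Stanghellini and Vantaggi (2013), Allman et al. (2015) and Gordon et al. (2023).

Our assumptions and the proximal ones are not nested. Proximal methods allow continuous hidden states and proxies with causal effects. We exclude these and use several strata. In return we need no second complete proxy, and we obtain necessity as well as sufficiency.

Several ideas in the proofs have earlier sources. Hui and Walter (1980) used several populations with common error rates. Draisma et al. (2013) studied the linear maps that preserve a Gaussian graphical model. Our tangent space lemma is essentially the theorem of Evans (2018) on the nested Markov model (Richardson et al., 2023), and we reprove it in the form we need. Our carried sets are the parametrizing sets of that theory (see Hu and Evans, 2020), and our linked pairs are the densely connected pairs of Shpitser et al. (2018).

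Finally, super-policies were introduced by Stensrud et al. (2024) for one decision, and developed for sequential problems by Wang et al. (2022); see also Laurendeau et al. (2026). The main sequential result of Wang et al. assumes a reward proxy at every stage, a pre-collected variable with exclusion restrictions, and completeness conditions. They ask for extensions to instruments and mediators. Our criterion covers diagrams that contain any combination of these.

## 2 Super Policy Learning with a Single Proxy

### 2.1 Super Policies in a General Causal Diagram

Let $\mathcal G$ be an acyclic graph with directed and bidirected edges on a finite set $V$. Fix a temporal order of $V$ that agrees with the arrows. Each vertex $v$ has parents $\mathrm{pa}(v)$ and a variable $X_v$ with $k_v\ge2$ states, where $k_v$ is finite and known. Two disjoint subsets of $V$ are given: the hidden states $H$ and the actions $\mathcal A$. A baseline covariate $S$, which is not a vertex, takes values in a finite set $\mathcal S$.

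**Assumption 1 (Causal model).** Given $S=s$, there are finitely many independent unobserved confounders with arbitrary state spaces. Each $X_v$ is drawn from a kernel $f^s_v$ given its parents and a subset $L_{(v)}$ of the confounders. Two vertices share a confounder only if a bidirected edge joins them.

For an action $v$, the variable $X_v$ is the behavior agent's recommendation. The children of $v$ respond to the executed action $a_v$. If the actions $a$ are executed, the law of $X$ in stratum $s$ is
$$
q_s(x\,\|\,a)=\mathbb E\prod_{v\in V}f_v^s\big(x_v\mid x_{\mathrm{pa}(v)\setminus\mathcal A},\,a_{\mathrm{pa}(v)\cap\mathcal A},\,L_{(v)}\big).
$$
In the offline data every recommendation is followed, so the law of $X$ is $p_s(x)=q_s(x\,\|\,x_{\mathcal A})$.

**Assumption 2 (Single proxy).** For each $u\in H$ we record a finite variable $O_u$ with at least $k_u$ states. It is drawn with independent noise from an unknown matrix $M_u(o\mid x_u)$ that does not depend on $S$. No kernel $f_v^s$ takes $O_u$ as an input.

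Put $O_v=X_v$ for $v\notin H$. The data are i.i.d. copies of $(S,O_V)$.

Fix a set $Y\subseteq V$ of variables that policies and rewards may use. A super-policy $\nu$ draws each $a_v$ from a kernel $\nu_v$. Its inputs are $S$, the earlier executed actions, and the records $O_y$ for $y\in Y$ up to and including $v$. Let $\tau(s,o_Y\,\|\,a)$ be the law of $(S,O_Y)$ when $a$ is executed. For a reward $r$ with $|r|\le R_{\max}$, the value of $\nu$ is
$$
\mathcal V(\nu)=\sum_{s,o_Y,a}r(s,o_Y)\,\tau(s,o_Y\,\|\,a)\prod_{v\in\mathcal A}\nu_v(a_v\mid\cdot).\tag{1}
$$
Constant policies and indicator rewards recover $\tau$. Hence identifying all values is the same as identifying $\tau$. The choice $Y=V$ gives all history-dependent super-policies. A set $Y$ of recorded outcomes gives an ordinary causal effect.

Proxies can be uninformative, so identification can only hold generically. Let $\Theta$ be the parameter space of models with one $\ell$-valued confounder for each bidirected clique. A point of $\Theta$ lists the law of $S$, the matrices $M_u$, and separate kernels and confounder laws for each stratum. Here $\ell$ is any integer above a threshold $\ell_0$ that depends only on the diagram and the $k_v$. "Almost every" refers to Lebesgue measure on this product of simplices.

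A quantity is *identified at* $\theta\in\Theta$ if it has the same value in every model that satisfies Assumptions 1 and 2 and has the same law of $(S,O_V)$. The competing model need not be generic or belong to $\Theta$.

**Assumption 3 (Enough strata).** $|\mathcal S|>\sum_{u\in H}k_u(k_u-1)$.

The only exclusion restriction on $S$ is the one in Assumption 2.

### 2.2 An Illustrative Example

Consider the bandit diagram $U\to A$, $U\to R$, $A\to R$, with $U$ a hidden fair bit. In one model, $A=R=U$ and the proxy flips $U$ with probability $1/4$. In another, the proxy is exact, $A$ flips $U$ with probability $1/4$, and $R$ equals the executed action. The offline laws agree. Yet always choosing action $1$ has value $1/2$ in the first model and $1$ in the second.

Now suppose the agent also sees a hint $Z$ from an AI system, so that we add the edge $Z\to A$. For each $(s,u,a)$, the table of $p_s$ indexed by $(z,r)$ has rank one. Inverting a wrong measurement matrix produces linear combinations of these tables, with the same coefficients in every stratum. We will see that such combinations cannot all have rank one. Thus the true matrix is identified, even if $Z$, $A$ and $R$ are binary and $U$ has many states.

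The strata are needed for this. With one stratum, and $k$ states for $U$ and its proxy, the model has $k^2+4k$ parameters and the observed law has $8k-1$. The former is larger once $k\ge4$.

### 2.3 When does the diagram expose a hidden state?

For $C\subseteq V$, let $\mathrm{pa}(C)$ be the set of vertices that have a child in $C$. Put
$$
\mathrm{fa}(C)=C\cup\mathrm{pa}(C),\qquad \mathrm{sk}(C)=C\setminus\mathrm{pa}(C),
$$
and call the elements of $\mathrm{sk}(C)$ the *sinks* of $C$. A *cluster* is a nonempty set that is connected by the bidirected edges inside it. The *components* of a set are its maximal clusters.

A cluster $C$ *carries* a set $B$ if
$$
\mathrm{sk}(C)\subseteq B\subseteq\mathrm{fa}(C).
$$
In that case $C$ contains the last vertex of $B$, because every element of $\mathrm{fa}(C)$ is a sink or precedes one. Two vertices are *linked* if some cluster carries the pair. Without bidirected edges, linked means adjacent.

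**Definition.** For $u\in H$, let $\mathcal G^u$ be $\mathcal G$ with the edge $u\leftrightarrow c$ added for every child $c$ of $u$. The state $u$ is *exposed* if some pair is linked in $\mathcal G^u$ but not in $\mathcal G$. Otherwise it is *masked*. Let $\mathcal G^+$ be $\mathcal G$ with these edges added for all masked states.

By Lemmas S2 and S3, $u$ is exposed exactly when the added edges destroy a polynomial constraint on the law of $X$. The constraint need not be a conditional independence.

## 3 Causal Identification for Super Policies

### 3.1 The General Criterion

Our first result says which measurement errors can be learned and removed.

**Theorem 3.1 (Dichotomy).** Under Assumptions 1–3, the following holds at almost every $\theta$. For each $u\in H$, the matrix $M_u$ is identified up to a relabeling of the hidden states if and only if $u$ is exposed.

We turn to policy values. Let $D$ be the smallest set that contains $Y$ and all non-action parents of its own members. An *obstruction* in a graph is a cluster that contains an action together with one of its children, and whose sinks all lie in a single component of $D$. Clusters and components are both taken in that graph.

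**Theorem 3.2 (Complete identification).** Suppose Assumptions 1–3 hold.

(i) If $\mathcal G^+$ has no obstruction, then $\tau$ is identified at almost every $\theta$.

(ii) Suppose $\mathcal G^+$ has an obstruction. Suppose also that either $Y=D$, or every masked state and every action in $Y$ has at least four values. Then $\tau$ is unidentified at almost every $\theta$.

The criterion is therefore complete in the usual sense: it holds if and only if $\tau$ is generically identified for all state spaces. Part (ii) gives more than one counterexample, since almost every model is a counterexample.

Some proviso on state spaces is unavoidable when $Y\ne D$. Take $Z_1\to Z_2\to A\to R$ with $Z_1\leftrightarrow A$ and $Z_1\leftrightarrow R$. The target $Y=\{A,R\}$ has an obstruction and $Y=\{R\}$ has none. For a binary action, the first target follows from the second by subtracting the offline law. We have not determined whether the proviso on masked states can be dropped.

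For full trajectories no proviso is needed.

**Corollary 3.1.** Under Assumptions 1–3 and for any state spaces, the values of all history-dependent super-policies, for all rewards, are identified at almost every $\theta$ if and only if no action is joined to one of its children by a bidirected path in $\mathcal G^+$.

### 3.2 Identification in Contextual Bandits

Table 1 applies Corollary 3.1 with $H=\{U\}$ and $\mathcal A=\{A\}$.

**Table 1.** Single-stage designs with one proxy of $U$.

| Diagram | Newly linked pair | Identified? |
|---|---|---|
| $U\to A$, $U\to R$, $A\to R$ | none | no |
| First diagram with a hint $Z\to A$ | $\{Z,R\}$ | yes |
| First diagram with a second outcome, $U\to W\leftarrow A$ | $\{W,R\}$ | yes |
| Hidden mediator: $A\to U\to R$, $A\leftrightarrow R$ | none | no |
| $Z\to U\to A\to R$, $Z\to A$, $U\leftrightarrow R$ | $\{Z,R\}$ | yes |

The last diagram implies no conditional independence among its four variables. There the measurement error is determined by a Verma constraint.

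### 3.3 Identification in Sequential Decision Making

Consider hidden states $U_t$, actions $A_t$ and rewards $R_t$ for $t=1,\dots,T$, with $T\ge2$ and $Y=V$. The *Markov diagram* has the edges $U_t\to A_t$, and edges from both $U_t$ and $A_t$ to $R_t$ and $U_{t+1}$. In the *full-memory diagram*, every state and action is a parent of all later variables.

**Corollary 3.2.** Under Assumptions 1–3, the following hold at almost every $\theta$.

(i) In the Markov diagram, all super-policy values are identified.

(ii) This remains true if one unrestricted confounder affects all recommendations and another, independent of it, affects all states and rewards.

(iii) In the full-memory diagram, the values of all super-policies that follow the last recommendation are identified. If the last recommendation may be overruled, $\tau$ is unidentified.

Part (i) agrees with earlier POMDP results that use past observations as negative controls. Part (ii) answers the questions of Section 1.1. Part (iii) shows that memory is no obstacle to identification, because each intermediate reward exposes the current state. Only the final stage needs more information. A single binary second outcome at that stage is enough, as in Table 1.

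## 4 Estimation and Algorithms

For $y\in B\subseteq V$, define $\mathrm{Prune}(B,y)$ as follows. Start with $K=V$. Repeatedly delete a sink of $K$ that lies outside $B$, or replace $K$ by its component containing $y$, until neither step changes $K$.

Every cluster that contains $y$ and has its sinks in $B$ survives both steps. Hence the output is the largest such cluster. It follows that the next algorithm decides the criterion of Theorem 3.2 in polynomial time.

> **Algorithm 1: Identification test.**
> 1. In $\mathcal G$ and in each $\mathcal G^u$, declare $v$ and a later vertex $y$ linked if $v\in\mathrm{fa}(\mathrm{Prune}(\{v,y\},y))$.
> 2. Find the masked states, and form $\mathcal G^+$ and $D$.
> 3. In $\mathcal G^+$, compute $\mathrm{Prune}(\Delta,y)$ for each component $\Delta$ of $D$ and any $y\in\Delta$.
> 4. Report an obstruction if one of these sets contains an action and one of its children.

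When there is no obstruction, any model that fits the data can be used for planning. Let $\Phi(\theta)$ be the law of $(S,O_V)$ under $\theta$, and let $\hat P_n$ be the empirical law of $n$ trajectories.

> **Algorithm 2: Super-policy learning.**
> 1. Choose $\hat\theta\in\Theta$ to minimize $\|\Phi(\hat\theta)-\hat P_n\|_2$.
> 2. Output a super-policy $\hat\nu$ that maximizes (1) under $\hat\theta$.

## 5 Learning with a Regret Guarantee

Define $\mathrm{Regret}(\hat\nu)=\sup_\nu\mathcal V(\nu)-\mathcal V(\hat\nu)$.

**Theorem 5.1.** Suppose Assumptions 1–3 hold and $\mathcal G^+$ has no obstruction. For almost every $\theta$ there is a constant $\kappa<\infty$ such that, for all $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
\mathrm{Regret}(\hat\nu)\le\kappa R_{\max}\,\frac{1+\sqrt{\log(1/\delta)}}{\sqrt n}.
$$

The bound holds even when the matrices of masked states cannot be estimated consistently. The constant depends on the model. We make no claim about its growth with the horizon or about the running time of Algorithm 2.

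## 6 Conclusion

We have characterized generic identification of super-policies in arbitrary causal diagrams with one stable proxy per hidden state. Each hidden state is either exposed or masked, and this distinction reduces the problem to the classical graphical criterion.

Several questions remain. Our model excludes continuous hidden states and proxies that influence the behavior agent. Submodels in which some kernels are known to be equal across strata have measure zero in $\Theta$, and need their own criterion. It would also be useful to bound the constant in Theorem 5.1 for long horizons.

## Supplementary Material

We use the following standard facts about real algebraic sets (Bochnak et al., 1998, Chapters 2 and 3).

- The Zariski closure of the image of an open set under a polynomial map is irreducible. Its dimension is the maximal rank of the Jacobian, and this rank is attained off a proper algebraic subset.
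- A proper algebraic subset of an irreducible set has smaller dimension. In the situation above, its preimage has measure zero.
- The Zariski tangent space of an irreducible set has dimension at least that of the set. Equality holds off a proper algebraic subset. Near such a *nonsingular* point, the set is a manifold of that dimension.

We drop the index $s$ when working in one stratum. Let $\mathcal N=\mathcal N(\mathcal G)$ be the Zariski closure of the set of all laws $p$ allowed by Assumption 1.

### S1 The set of offline laws

**Kernels.** Following Tian and Pearl (2002), put
$$
Q[K](x)=\mathbb E\prod_{v\in K}f_v(x_v\mid x_{\mathrm{pa}(v)},L_{(v)}).
$$
Then $Q[V]=p$, and the definition gives three identities.

- (Q1) $Q[K]$ depends only on $x_{\mathrm{fa}(K)}$.
- (Q2) $Q[K\setminus v]=\sum_{x_v}Q[K]$ for each sink $v$ of $K$.
- (Q3) $Q[K]$ is the product of $Q[C]$ over the components $C$ of $K$. In particular $Q[\emptyset]=1$.

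Call $K$ *reachable* if it is obtained from $V$ by repeatedly deleting a sink or passing to a component. If $p>0$ and $C$ is a component of a reachable set $K$, then (Q2) and (Q3) give
$$
Q[C]=\prod_{v\in C}Q[K_{\le v}]\big/Q[K_{<v}],
$$
where $K_{\le v}$ and $K_{<v}$ are initial segments in the temporal order. Hence each reachable $K$ has a rational formula $Q[K]=\rho_K(p)$ whose denominators are positive on positive arrays. The same formula applies to any nonnegative family that satisfies (Q2) and (Q3) on reachable sets and is positive at $V$.

**Function spaces.** Fix a positive product law $\mu=\prod_v\mu_v$, and write $\mu_K=\prod_{v\in K}\mu_v$. A function is *centered in* $x_v$ if its $\mu_v$-average over $x_v$ vanishes. Let $\Lambda_B$ be the space of functions of $x_B$ that are centered in every $x_v$ with $v\in B$. The space of all functions of $x$ is the direct sum of the $\Lambda_B$.

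A *local term* at $v$ is a function of $(x_v,x_{\mathrm{pa}(v)\setminus\mathcal A},a_{\mathrm{pa}(v)\cap\mathcal A})$ that is centered in $x_v$. For a cluster $C$, let $\mathbb W_C$ be the span of the products $\prod_{v\in C}\varphi_v$, where $\varphi_v$ is a local term at $v$. Let $\mathsf d$ denote the substitution $a=x_{\mathcal A}$. Then
$$
\mathsf d\,\mathbb W_C=\bigoplus_{B:\ C\text{ carries }B}\Lambda_B.\tag{S1}
$$
Indeed, the right side is the space of functions of $x_{\mathrm{fa}(C)}$ that are centered in every sink of $C$. It clearly contains the left side. Conversely, take a product $\prod_vg_v(x_v)$ in this space, and choose centered functions $\chi_v(x_v)$ that never vanish. For a sink $v$, put $g_v$ into $\varphi_v$. For any other $v\in C$, put $\chi_v$ into $\varphi_v$ and put $g_v/\chi_v$ into the term of a child in $C$. For $v\in\mathrm{fa}(C)\setminus C$, put $g_v$ into the term of a child in $C$.

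For weights $w=(w_C)$ with $w_C\in\mathbb W_C$, define
$$
q_w=\mu\sum_{\mathcal F}\ \prod_{C\in\mathcal F}w_C,
$$
where $\mathcal F$ runs over all families of pairwise disjoint clusters, including the empty family. This is the polymer expansion of statistical mechanics.

**Lemma S1.** Every model has $q=q_w$ for some $w$, and on $\Theta$ this $w$ is a polynomial function of the parameters. There is $\ell_0$, independent of $\mu$, such that for $\ell\ge\ell_0$ every sufficiently small $w$ arises from a point of $\Theta$.

*Proof.* Write $f_v=\mu_v(1+\phi_v)$ and expand the product. Different components share no confounder, so
$$
q=\mu\sum_{K\subseteq V}\ \prod_{C\text{ component of }K}\alpha_C,\qquad \alpha_C=\mathbb E\prod_{v\in C}\phi_v\in\mathbb W_C.\tag{S2}
$$
Define $w$ by requiring that $\alpha_K$ be the sum, over all partitions of the cluster $K$ into clusters, of the products of their weights. This system is triangular, so $w\mapsto\alpha$ is a polynomial bijection with a polynomial inverse. Substitution in (S2) gives $q=q_w$.

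For the converse we use parity variables, as in Shpitser and Pearl (2006) and Evans (2018). Choose a basis of each $\mathbb W_C$ that consists of products. Denote all these basis elements by $\beta_g=\prod_{v\in C_g}\varphi_{g,v}$, and write $w_C=\sum_{g:C_g=C}t_g\beta_g$.

For each $g$, place independent uniform signs on the edges of a spanning tree of $C_g$. Let $\xi_{g,v}$ be the product of the signs at $v$. Choose numbers $t_{g,v}$ of equal modulus with $\prod_{v\in C_g}t_{g,v}=t_g$, and set
$$
\phi_v=\sum_{g:\,v\in C_g}t_{g,v}\,\xi_{g,v}\,\varphi_{g,v}.
$$
For small $w$ this defines positive kernels. For nonempty $I\subseteq C_g$, the mean of $\prod_{v\in I}\xi_{g,v}$ is $1$ if $I=C_g$. Otherwise it is $0$, because some tree edge has exactly one end in $I$. So this model has the weights $w$. The number of signs is bounded independently of $\mu$. ∎

Thus $\mathcal N$ is the Zariski closure of $\{\mathsf dq_w\}$ for any $\mu$, and also of the laws coming from $\Theta$. In particular it is irreducible, and positive model laws are Zariski dense in it. Let $\mathcal B(\mathcal G)$ be the collection of sets carried by clusters.

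**Lemma S2.** The Zariski tangent space of $\mathcal N$ at $\mu$ is $\mu\bigoplus_{B\in\mathcal B(\mathcal G)}\Lambda_B$. It is the image of the derivative of $w\mapsto\mathsf dq_w$ at $0$, and its dimension is $\dim\mathcal N$. Consequently, adding bidirected edges leaves $\mathcal N$ unchanged if and only if it leaves $\mathcal B$ unchanged.

*Proof.* By (S1), the stated space is the image of that derivative. So it lies in the tangent space and has dimension at most $\dim\mathcal N$.

Conversely, let $\dot p$ be a tangent vector. For reachable $K$, let $\mu_K\gamma_K$ be the derivative of $\rho_K$ at $\mu$ along $\dot p$. The identities (Q1)–(Q3) among the $\rho_K$ hold on $\mathcal N$ after clearing denominators, so we may differentiate them. We find that:

- $\gamma_K$ depends only on $x_{\mathrm{fa}(K)}$;
- $\gamma_{K\setminus v}$ is the average of $\gamma_K$ over $x_v$, for each sink $v$;
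- $\gamma_K$ is the sum of $\gamma_C$ over the components $C$ of $K$.

Fix $B\notin\mathcal B(\mathcal G)$. We show by induction on $|K|$ that the $\Lambda_B$-part of $\gamma_K$ vanishes. If $K$ is not a cluster, use the third property. If $K$ is a cluster, it does not carry $B$. Then either $B\not\subseteq\mathrm{fa}(K)$ and the first property applies, or $K$ has a sink outside $B$ and the second applies. Taking $K=V$ shows that $\dot p$ lies in the stated space.

A tangent space has dimension at least $\dim\mathcal N$, so equality holds. The last claim follows because nested irreducible sets are equal exactly when their dimensions are equal. ∎

The next lemma reduces the comparison of $\mathcal B$ to pairs.

**Lemma S3.** Let $c$ be a child of $u$, and let $\mathcal G'$ be $\mathcal G$ with $u\leftrightarrow c$ added. If the two graphs have the same linked pairs, then $\mathcal B(\mathcal G')=\mathcal B(\mathcal G)$.

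*Proof.* Let a $\mathcal G'$-cluster $C$ carry $B$. We may assume $u,c\in C$, since otherwise $C$ is a $\mathcal G$-cluster.

Consider the $\mathcal G'$-clusters that contain $u$ and $c$ and have exactly one sink, with that sink in $C$. The set $\{u,c\}$ is one of them. Let $P$ be a maximal one, and let $y$ be its sink. Note that every sink of a union is a sink of one of its parts.

For $v\in\mathrm{pa}(P)$, the cluster $P$ carries $\{v,y\}$. So some $\mathcal G$-cluster $C_v$ carries this pair. It contains $y$, which is the later vertex. The only sink of $P\cup C_v$ is $y$, so $C_v\subseteq P$ by maximality. In particular, if $v\notin P$ then $v$ has a child in $C_v$.

Next let $z\in C\setminus P$ be joined to $P$ by a bidirected edge. By maximality $z\notin\mathrm{pa}(P)$. The cluster $P\cup\{z\}$ carries $\{y,z\}$, so some $\mathcal G$-cluster $C_z$ carries this pair. We claim that $C_z$ contains both vertices.

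- If $z\notin C_z$, the only sink of $C_z$ is $y$. Then $C_z\subseteq P$ and $z\in\mathrm{pa}(P)$, a contradiction.
- If $y\notin C_z$, then $y$ has a child in $C_z$. So $P\cup C_z$ is a $\mathcal G'$-cluster whose only sink is $z\in C$. This contradicts maximality.

Let $C^*$ be the union of $C\setminus P$, the vertex $y$, all the $C_z$, and the $C_v$ for those $v\in\mathrm{pa}(P)$ that lie in $B\cup(C\setminus P)$. Every component of $C\setminus P$ contains some $z$ and does not use the new edge. Hence $C^*$ is a $\mathcal G$-cluster. Since
$$
B\subseteq\mathrm{fa}(C\setminus P)\cup\mathrm{pa}(P)\cup\{y\},
$$
we have $B\subseteq\mathrm{fa}(C^*)$.

Suppose a sink $i$ of $C^*$ lies outside $B$. By construction $i\in(C\setminus P)\cup\{y\}\subseteq C$, so $i$ has a child in $C$. That child must lie in $P$. Then $i\ne y$, so $i\in\mathrm{pa}(P)\cap(C\setminus P)$, and $i$ has a child in $C_i\subseteq C^*$. This is a contradiction. Thus $C^*$ carries $B$. ∎

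### S2 Linear maps that preserve the model

A *mixing matrix* is a real square matrix whose columns sum to one. A product $G=\bigotimes_vG_v$ of mixing matrices acts on arrays indexed by $x$. We also write $G_u$ for the product in which all other factors are identities.

When $\mu'=G\mu$ is positive, put $h'=G(\mu h)/\mu'$. This operation acts on each coordinate separately, fixes constants, and preserves means. It therefore maps $\Lambda_B$ into the corresponding space $\Lambda'_B$ for $\mu'$.

**Proposition S1.**

(a) If $u$ is masked, then $\mathcal N(\mathcal G^u)=\mathcal N$, and every mixing matrix $G_u$ maps $\mathcal N$ into itself.

(b) Let $u$ be exposed. Suppose a product $G$ of invertible mixing matrices maps $\mathcal N$ into itself, and maps some positive product law to a positive law. Then $G_u$ is a permutation matrix.

(c) $\mathcal N(\mathcal G^+)=\mathcal N$.

*Proof of (a).* Add the edges of $\mathcal G^u$ one at a time. By Lemmas S3 and S2, $\mathcal N$ does not change.

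Now also join every two children of $u$ by a bidirected edge. If $C$ becomes a cluster only through these edges, then $C\cup\{u\}$ is a $\mathcal G^u$-cluster with no new sink. It carries every set that $C$ carries, so $\mathcal N$ is still unchanged.

Use (S2) in this last graph, with $a=x_{\mathcal A}$. In each term at most one component $C$ has $u\in\mathrm{fa}(C)$. So for $G_u$ near the identity, applying $G_u$ replaces $\mu$ by $\mu'$ and each $\mathsf d\alpha_C$ by $(\mathsf d\alpha_C)'$. By (S1) the result has the same form for $\mu'$, so it lies in $\mathcal N$. The inclusion $G_u\mathcal N\subseteq\mathcal N$ is a polynomial condition on $G_u$. It therefore holds for all mixing matrices.

*Proof of (b).* Add the edges of $\mathcal G^u$ one at a time, and stop just before the first edge $u\leftrightarrow c$ that creates a new linked pair $B$. The current graph $\mathcal G_1$ has $\mathcal N(\mathcal G_1)=\mathcal N$ and $B\notin\mathcal B(\mathcal G_1)$. The cluster that carries $B$ after the next edge is added is a disjoint union of two $\mathcal G_1$-clusters $C_0\ni u$ and $C_1\ni c$. Put
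$$
J=\mathrm{fa}(C_0)\cap\mathrm{fa}(C_1),\qquad B_i=\mathrm{fa}(C_i)\cap(B\cup J).
$$
Then $u\in J$. A sink of $C_i$ is either a sink of $C_0\cup C_1$ or a parent of the other part. Hence $C_i$ carries $B_i$.

Choose a positive product law $\mu$ with $\mu'=G\mu>0$ and with no $\mu_v$ uniform. Choose centered functions $h_v(x_v)$ with $h_v^2$ nonconstant, and let $\beta_i=\prod_{v\in B_i}h_v$. By (S1) and Lemma S1, both
$$
G\big[\mu(1+t\beta_0)(1+t\beta_1)\big]\qquad\text{and}\qquad\mu'(1+t\beta_0')(1+t\beta_1')
$$
lie in $\mathcal N$. They tend to $\mu'$ as $t\to0$, and their difference is $t^2\mu'\{(\beta_0\beta_1)'-\beta_0'\beta_1'\}$. Evaluate any polynomial that vanishes on $\mathcal N$ at the two points, subtract, divide by $t^2$, and let $t\to0$. This shows that $\mu'\{(\beta_0\beta_1)'-\beta_0'\beta_1'\}$ is tangent to $\mathcal N$ at $\mu'$. By Lemma S2, the expression in braces has zero $\Lambda'_B$-part.

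Let $\Pi_v$ subtract the $\mu_v$-mean if $v\in B$, and take the $\mu_v$-mean if $v\notin B$. Define $\Pi_v'$ in the same way for $\mu'_v$. After cancelling the nonzero tensor factors $h_v'$ with $v\in B\setminus J$, we obtain
$$
\bigotimes_{v\in J}\big(\Pi_vh_v^2\big)'=\bigotimes_{v\in J}\Pi_v'\big(h_v'^{\,2}\big).
$$
Hold $\mu_v$ and $h_v$ fixed for $v\ne u$. Their factors on the left are nonzero. So there is a constant $\zeta$ such that
$$
\big(\Pi_uh_u^2\big)'=\zeta\,\Pi_u'\big(h_u'^{\,2}\big)\tag{S3}
$$
for every $\pi=\mu_u$ in an open set and every centered $h_u$.

Fix a vector $m$ with nonzero entries that sum to zero. Take $h_u=m/\pi$, so that $h_u'=G_um/G_u\pi$, with entrywise operations. Then (S3) is an identity of rational functions of $\pi$ on the hyperplane $\sum_j\pi_j=1$. The only denominators on the right are the entries of $G_u\pi$. The left side is
$$
\sum_j\frac{m_j^2}{\pi_j}\qquad\text{or}\qquad\frac{G_u\{m^2/\pi-\pi\sum_jm_j^2/\pi_j\}}{G_u\pi}.
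$$

Suppose that for some $i$ no row of $G_u$ is a multiple of the unit vector $e_i$. Then the hyperplane has a point $\pi$ with $\pi_i=0$ at which all other $\pi_j$, and all entries of $G_u\pi$, are nonzero. Near this point the right side of (S3) is bounded. The left side has a pole there, with residue $m_i^2$ or $m_i^2G_u(e_i-\pi)/G_u\pi$. Both are nonzero, which is a contradiction.

Thus for each $i$ some row of $G_u$ is a multiple of $e_i$. As $G_u$ is invertible and its columns sum to one, it is a permutation matrix.

*Proof of (c).* Add the edges for one masked state $u$ at a time, and suppose $\mathcal N$ has not changed so far. By (a) for $\mathcal G$, all mixing matrices $G_u$ near the identity preserve $\mathcal N$. By (b) for the current graph, $u$ is still masked in that graph. By (a) for the current graph, adding its edges leaves $\mathcal N$ unchanged. ∎

### S3 Proof of Theorem 3.1

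Let $\Gamma$ be the affine space of products $G=\bigotimes_{u\in H}G_u$, parametrized by their factors. Its dimension is $d=\sum_uk_u(k_u-1)$. Let $\Gamma_0$ be the set of $G$ that map $\mathcal N$ into itself. We first show that, for almost every $\theta$,
$$
Gp_s\in\mathcal N\text{ for all }s\quad\Longrightarrow\quad G\in\Gamma_0.\tag{S4}
$$

Number the strata, and let $\mathcal Z_j=\{G\in\Gamma:Gp_s\in\mathcal N\text{ for all }s\le j\}$. Suppose every irreducible component of $\mathcal Z_j$ that is not contained in $\Gamma_0$ has dimension at most $d-j$. This is true for $j=0$. Pick a point $G\notin\Gamma_0$ in each such component. For almost every parameter of stratum $j+1$, each of these finitely many points has $Gp_{j+1}\notin\mathcal N$. Then $\mathcal Z_{j+1}$ meets each such component in a proper algebraic subset, and the bound holds for $j+1$. After $d+1$ strata no such component remains. The set where (S4) fails is semialgebraic, so it is null by Fubini's theorem.

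For almost every $\theta$, we also have that all probabilities are positive and each $M_u$ is injective. Moreover, the marginal laws $\pi_{u,s}$ of $X_u$ span $\mathbb R^{k_u}$, because $|\mathcal S|\ge k_u$.

*Exposed states.* Mark the quantities of a competing model with tildes. From $M_u\pi_{u,s}=\tilde M_u\tilde\pi_{u,s}$, the range of $\tilde M_u$ contains that of $M_u$. Both matrices have $k_u$ columns. So $\tilde M_u$ is injective, and $M_u=\tilde M_uG_u$ for an invertible mixing matrix $G_u$.

Equality of the observed laws now gives $\tilde p_s=Gp_s$. Hence $G\in\Gamma_0$ by (S4). The nonnegative vectors $\tilde\pi_{u,s}=G_u\pi_{u,s}$ span $\mathbb R^{k_u}$, so their average over $s$ is positive. Thus $G$ maps some positive product law to a positive law. By Proposition S1(b), $G_u$ is a permutation for every exposed $u$.

*Masked states.* For almost every $\theta$, each $p_s$ is a nonsingular point of $\mathcal N$, and the map from the parameters of stratum $s$ to $p_s$ has rank $\dim\mathcal N$. Every point of $\mathcal N$ near $p_s$ is then a model law. Let $u$ be masked. By Proposition S1(a), for every $G_u$ near the identity,
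$$
\tilde p_s=G_up_s,\qquad\tilde M_u=M_uG_u^{-1}\tag{S5}
$$
define a competing model with the same observed law. These matrices $\tilde M_u$ are all distinct, so $M_u$ is not identified up to relabeling. ∎

### S4 Proof of Theorem 3.2(i)

Write $\mathsf mq=\sum_{x_{V\setminus Y}}q$. We first recall the classical formula for a graph with no obstruction.

Let $\Delta$ be a component of $D$. Pruning produces a reachable cluster $C\supseteq\Delta$ with all its sinks in $\Delta$. We record the following fact about any cluster $C$ with these last two properties:
$$
\text{if }C\ne\Delta,\text{ then }C\setminus D\text{ contains an action that has a child in }C.\tag{S6}
$$
Indeed, $C\setminus D$ is then nonempty. Its last vertex is not a sink of $C$, so it has a child in $C\cap D$. By the definition of $D$, it is an action.

Since there is no obstruction, $C=\Delta$. So $\Delta$ is reachable. It also contains no action together with one of its children. Summing out $V\setminus D$ in reverse temporal order gives
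$$
\mathsf mq=\sum_{x_{D\setminus Y}}\ \prod_\Delta Q[\Delta],\tag{S7}
$$
where in $Q[\Delta]$ each action $v\notin\Delta$ is set to $a_v$. Substituting $Q[\Delta]=\rho_\Delta(p)$ gives a rational map $\Psi$, smooth on positive arrays, such that
$$
\mathsf mq=\Psi(\mathsf dq)\tag{S8}
$$
for every model of that graph with $\mathsf dq>0$.

Now suppose $\mathcal G^+$ has no obstruction. Regard the true model and a competitor as models of $\mathcal G^+$. By Theorem 3.1, after relabeling they have the same injective matrix $M_u$ at each exposed state. In each model, let $\bar Q[K]$ be $Q[K]$ with that model's own $M_u$ applied to $x_u$ for every masked $u\in K$. Then $\bar Q[V]$ is positive, and it is the same in the two models.

Call a set *closed* if it contains every masked parent of its members. The sets $V$ and $D$ are closed, and deleting a sink preserves closedness. In $\mathcal G^+$, a masked state in a set lies in the same component as all its children in that set. So the components of a closed set are closed, and each masked $x_u$ occurs in only one factor of (Q3).

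It follows that $\bar Q$ satisfies (Q2) and (Q3) on all reachable sets. Hence $\bar Q[\Delta]=\rho_\Delta(\bar Q[V])$ is the same in both models. For the same reason, (S7) holds with $\bar Q$ in place of $Q$ once masked states are replaced by their proxies. Applying $M_u$ for the exposed $u\in Y$ gives $\tau$ within each stratum. The law of $S$ is observed, so the two models have the same $\tau$. ∎

### S5 Proof of Theorem 3.2(ii)

A *base* is an array $b=\prod_vb_v$ with $b_v=\mu_v(1+\phi_v)$, where each $\phi_v$ is a local term. It equals $q_w$ when the only nonzero weights are $w_{\{v\}}=\phi_v$. The derivative of $q_w$ at this point, in the direction $\beta\in\mathbb W_K$, is
$$
b[K,\beta]=\mu_K\,\beta\prod_{v\notin K}b_v.
$$

**Lemma S4.** Suppose a graph has an obstruction. Suppose also that either $Y=D$, or every action in $Y$ has at least three values. Fix $\mu$ and centered functions $\chi_v$ that never vanish. Then there are bases $b$ with arbitrarily small weights for which some linear combination $\dot q$ of the arrays $b[K,\beta]$ satisfies
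$$
\mathsf d\dot q=0,\qquad\mathsf m\dot q\ne0.
$$
The weights of $b$ depend on $x$ only through the values $\chi_v(x_v)$. If $Y=D$, one can take $b=\mu$.

*Proof.* Let $C$ be an obstruction with its sinks in the component $\Delta$. Replacing $C$ by $C\cup\Delta$, assume $C\supseteq\Delta$.

Each $i\in D\setminus Y$ is a non-action and has a child $\sigma(i)\in D$. For $v\in D$, put
$$
\varphi_v=\chi_v(x_v)\prod_{i:\,\sigma(i)=v}\chi_i(x_i)^{-1},\qquad\text{so that}\qquad\prod_{v\in D}\varphi_v=\prod_{v\in Y}\chi_v.
$$
Take $b_v=\mu_v(1+\epsilon\varphi_v)$ for $v\in D\setminus\Delta$, and $b_v=\mu_v$ otherwise. Let $\beta=\prod_{v\in\Delta}\varphi_v$.

The array $\mathsf m\,b[\Delta,\beta]$ is a polynomial in $\epsilon$ with leading coefficient $\prod_{v\in Y}\mu_v\chi_v$. So it is nonzero for all small $\epsilon\ne0$. If $Y=D$ it is nonzero at $\epsilon=0$, and we take $\epsilon=0$.

*Case 1: $C\ne\Delta$.* The function $\beta\prod_{v\in C\setminus\Delta}(b_v/\mu_v)$ depends only on $x_{\mathrm{fa}(C)}$ and is centered in every sink of $C$. By (S1) it equals $\mathsf d\beta^*$ for some $\beta^*\in\mathbb W_C$. So $\dot q=b[\Delta,\beta]-b[C,\beta^*]$ has $\mathsf d\dot q=0$.

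By (S6), $C\setminus D$ contains an action $v$. The function $\beta^*$ is centered in $x_v$, and no other factor of $b[C,\beta^*]/\mu$ involves $x_v$. Hence $\mathsf m\,b[C,\beta^*]=0$, and $\mathsf m\dot q\ne0$.

In the remaining cases $C=\Delta$. Then $\Delta$ contains an action $A$ and a child $c$ of $A$, and necessarily $A\in Y$.

*Case 2: $C=\Delta$ and $Y\ne D$.* As $A$ has at least three values, there is a nonzero centered function $\eta(x_A)$ with $\eta(1)=0$. In $\beta$, replace $\chi_A$ by $\eta$ and multiply $\varphi_c$ by $\mathbb 1\{a_A=1\}$. Call the result $\beta^*$, and take $\dot q=b[\Delta,\beta^*]$. Then $\mathsf d\dot q=0$, and the leading coefficient of $\mathsf m\dot q$ in $\epsilon$ is still nonzero.

*Case 3: $C=\Delta$ and $Y=D$.* Let $\Delta_1$ be the component of $\Delta\setminus A$ that contains $c$. Both $\Delta_1$ and $\Delta_1\cup\{A\}$ are clusters. Take
$$
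\dot q=\mu\Big(1-\frac{\chi_A(x_A)}{\chi_A(a_A)}\Big)\prod_{v\in\Delta_1}\chi_v(x_v).
$$
Then $\mathsf d\dot q=0$. Also $\dot q/\mu$ is a nonzero function of $(x_Y,a)$, so $\mathsf m\dot q\ne0$. ∎

We now prove the theorem.

**First suppose that $\mathcal G$ itself has an obstruction.** By Lemma S2, the map $w\mapsto\mathsf dq_w$ has rank $\dim\mathcal N$ near $w=0$. By Lemma S4, the map $w\mapsto(\mathsf dq_w,\mathsf mq_w)$ has larger rank at some point, and hence off a proper algebraic subset.

By Lemma S1, the map from the parameters of one stratum to $w$ is a submersion almost everywhere. So at almost every $\theta$, the parameters of that stratum that give the same $p$ form, locally, a manifold on which $\mathsf mq$ is not constant. The matrices $M_u$ are injective, so $\tau$ is unidentified.

**Now suppose that $\mathcal G$ has no obstruction.** Add the edges of $\mathcal G^+$ one at a time. We find a graph $\mathcal G_1$ with no obstruction, and a graph $\mathcal G_2$ with one, which differ by an edge $u\leftrightarrow c$. Here $u$ is masked in $\mathcal G$ and $c$ is its child. By Proposition S1(c), $\mathcal N(\mathcal G_1)=\mathcal N$. Let $\Psi$ be the formula (S8) for $\mathcal G_1$. It is also valid for models of $\mathcal G$.

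Assume, for a contradiction, that the set of $\theta$ at which $\tau$ is identified is not null. For almost every such $\theta$, comparison with the competitors (S5) gives
$$
\Psi(G_up)=G_u\Psi(p)\tag{S9}
$$
for $p=p_s$ and all $G_u$ near the identity. On the right, $G_u$ acts as the identity if $u\notin Y$. These laws $p$ are Zariski dense in $\mathcal N$. After clearing denominators, (S9) therefore holds for all $p\in\mathcal N$ and all mixing matrices, as long as $p$ and $G_up$ are positive.

Since $u$ is not an action, $G_u$ commutes with $\mathsf d$ and $\mathsf m$. Consequently, if $q$ comes from a positive model of $\mathcal G_1$ and $G_uq>0$, then $G_uq$ also satisfies (S8).

Choose $\mu$ so that the entries of $\mu_u$ are distinct. If $Y=D$, regard all states of $u$ as one block. Otherwise split them into two blocks of size at least two, and choose $\chi_u$ constant on each block. Apply Lemma S4 to $\mathcal G_2$. It gives a base $b$ with small weights that depend on $x_u$ only through its block.

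Call an array $\dot q$ *valid* if $\mathsf m\dot q=\nabla\Psi(\mathsf db)\,\mathsf d\dot q$. The valid arrays form a vector space. We will show that $b[K,\beta]$ is valid for every $\mathcal G_2$-cluster $K$ and every $\beta\in\mathbb W_K$. This contradicts Lemma S4.

If $K$ is a $\mathcal G_1$-cluster, validity follows by differentiating (S8), using Lemma S1. Otherwise $K$ is the disjoint union of $\mathcal G_1$-clusters $K_0\ni u$ and $K_1\ni c$. By linearity, we may assume that $\beta$ is a product of local terms, each of which is a product of functions of one argument. Collect all factors that involve $x_u$, and write
$$
\beta=g(x_u)\,\gamma_0\gamma_1,
$$
where $\gamma_i$ is what remains of the terms in $K_i$.

For a function $h(x_u)$, let $\bar h$ be its $\mu_u$-conditional mean given the block. Take any $h$ with $\bar h=0$. Then $h\gamma_i\in\mathbb W_{K_i}$, because $h$ can be placed in the local terms of $u$ and of $c$. By Lemma S1, for small $t$ the array
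$$
q^t=b+t\,b[K_0,h\gamma_0]+t\,b[K_1,h\gamma_1]+t^2\,b[K,h^2\gamma_0\gamma_1]
$$
comes from a positive model of $\mathcal G_1$. For $\lambda\in\{0,1/2\}$, define a mixing matrix by
$$
G_u(\mu_uf)=\mu_u\{\lambda f+(1-\lambda)\bar f\}.
$$
It commutes with multiplication by any function of the block. Hence
$$
G_uq^t-q^{\lambda t}=t^2\,b\Big[K,\ \big\{(\lambda-\lambda^2)h^2+(1-\lambda)\overline{h^2}\big\}\gamma_0\gamma_1\Big].
$$
Both arrays on the left satisfy (S8) and tend to $b$. Dividing by $t^2$ and letting $t\to0$ shows that the coefficient of $t^2$ on the right is valid. Using both values of $\lambda$, we conclude that $b[K,g\gamma_0\gamma_1]$ is valid for $g=\overline{h^2}$ and for $g=h^2$.

It remains to see that these functions span all functions of $x_u$. For two states $i,j$ in one block, take $h=e_i/\mu_u(i)-e_j/\mu_u(j)$. Then
$$
h^2=e_i/\mu_u(i)^2+e_j/\mu_u(j)^2,
$$
and $\overline{h^2}$ is a positive multiple of the indicator of the block. If the block has at least three states, the functions $h^2$ span all functions on it. If it has two, then $h^2$ and $\overline{h^2}$ do so, because $\mu_u(i)\ne\mu_u(j)$. This completes the proof. ∎

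### S6 Proofs of the corollaries and Theorem 5.1

*Corollary 3.1.* Here $Y=D=V$, so every cluster lies in one component of $D$. An obstruction is then just a cluster that contains an action and one of its children. ∎

*Corollary 3.2.* Consider (i) and (ii). A cluster that contains $A_t$ consists of actions, and all of them are sinks of it. So $A_t$ is not linked to $U_{t-1}$.

For $t\ge2$, the cluster $\{U_t,A_t\}$ of $\mathcal G^{U_t}$ carries $\{U_{t-1},A_t\}$. Hence $U_t$ is exposed. For $U_1$ in case (i), the cluster $\{U_1,R_1,U_2\}$ carries the new pair $\{R_1,U_2\}$. In case (ii), the cluster $\{U_1,A_1,U_2,A_2\}$ carries the new pair $\{U_1,A_2\}$. So $\mathcal G^+=\mathcal G$ in both cases, and Corollary 3.1 applies.

In (iii), the pair $\{R_t,U_{t+1}\}$ exposes $U_t$ for $t<T$. Every new cluster $C$ of $\mathcal G^{U_T}$ has $\mathrm{fa}(C)\subseteq\mathrm{fa}(\{R_T\})$, and all pairs in the latter set are adjacent. So $U_T$ is masked. The only nontrivial component of $\mathcal G^+$ is $\{U_T,A_T,R_T\}$. It gives an obstruction exactly when $A_T\in\mathcal A$. ∎

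*Theorem 5.1.* Let $\mathcal P=\Phi(\Theta)$. Let $\mathcal P_0$ be the set of laws in $\mathcal P$ whose preimages in $\Theta$ all have the same $\tau$. Both sets are semialgebraic. By Theorem 3.2(i), $\mathcal P_0$ is dense in $\mathcal P$, so $\mathcal P\setminus\mathcal P_0$ has smaller dimension than $\mathcal P$.

By smooth cell decomposition, there is a closed semialgebraic set $\mathcal E$ of smaller dimension such that $\mathcal P\setminus\mathcal E$ is a $C^1$ manifold contained in $\mathcal P_0$, on which $\tau$ is a $C^1$ function of the law. The Zariski closure of $\mathcal E$ has the same dimension as $\mathcal E$, so $\Phi^{-1}(\mathcal E)$ is null. Since $\tau$ is bounded, every other $\theta$ has a constant $\kappa_0$ with
$$
\|\tau(\tilde\theta)-\tau(\theta)\|_1\le\kappa_0\|\Phi(\tilde\theta)-\Phi(\theta)\|_2\qquad\text{for all }\tilde\theta\in\Theta.
$$

The mean of $\|\hat P_n-\Phi(\theta)\|_2$ is at most $n^{-1/2}$, and changing one trajectory changes this norm by at most $\sqrt2/n$. By McDiarmid's inequality, the norm is at most $\{1+\sqrt{\log(1/\delta)}\}/\sqrt n$ with probability at least $1-\delta$.

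By the choice of $\hat\theta$, we have $\|\Phi(\hat\theta)-\Phi(\theta)\|_2\le2\|\hat P_n-\Phi(\theta)\|_2$. By (1), the regret is at most $2R_{\max}\|\tau(\hat\theta)-\tau(\theta)\|_1$. The result follows with $\kappa=4\kappa_0$. ∎
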